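# The Convergence Rate of the Fixed-Point Minimum Error Entropy Algorithm Is the Correlation Dimension of the Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** The fixed-point minimum error entropy (MEE) algorithm has been observed to slow down as the kernel bandwidth $\sigma$ decreases. We ask which property of the data determines its speed. For linear regression with independent noise, the answer is $D(\sigma)=d\log C(\sigma)/d\log\sigma$, where $C$ is the Gaussian correlation integral of the noise. With $N$ sub-Gaussian inputs in dimension $m$, the local contraction factor equals $D(\sigma)$ to any prescribed accuracy, simultaneously at all bandwidths for which $N\sqrt{C(\sigma)}$ exceeds a constant multiple of $m$. The noise law is arbitrary, and this range is optimal in order. The limit of $D(\sigma)$ as $\sigma\to0$, when it exists, is the correlation dimension of the noise. For Gaussian inputs, we prove that this limit is also the critical cooling ratio of kernel annealing: slower geometric cooling can track the true weight vector, whereas faster cooling freezes away from it.

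**Keywords:** minimum error entropy (MEE); fixed-point algorithm; correlation dimension; kernel annealing

**MSC Codes:** 62B10; 62J05; 28A80

## 1. Introduction

In information theoretic learning, a model is often trained by minimizing a kernel estimate of Rényi's quadratic entropy of its errors [1]. For linear models, Han and Principe [2] proposed a fixed-point algorithm for this minimum error entropy (MEE) problem. Its only tuning parameter is the kernel bandwidth. In practice the bandwidth is either held constant or gradually reduced, a strategy known as kernel annealing [3].

Zhang et al. [4], following an analysis for correntropy [5], proved that the iteration is a contraction when the bandwidth is large enough. The same approach has been applied to the MEE Kalman filter [6], and the guarantee for gradient descent in [7] also requires a large bandwidth. Vanishing bandwidths were studied in [8], but for the global minimizer and not for an algorithm. In the example of [4], the iteration count grows from 3 to 43 as the bandwidth falls from 3 to 0.05. This raises the questions of what causes the slowdown, whether it is inevitable, and how quickly the bandwidth may be reduced.

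We show that all three are answered by the correlation dimension of the noise, in the sense of Grassberger and Procaccia [9], measured at the scale of the bandwidth. The contraction factor tends to one for noise with a square-integrable density, because such noise has dimension one. For sharply peaked or fractal noise it can stay bounded away from one. The same dimension separates the geometric cooling schedules that can work from those that cannot.

The local rates of reweighted least squares [10] and Gaussian mean shift [11] are classically expressed by weighted second moments. Gaussian correlation integrals are used in time series analysis [12], and a related link between dimension and Gaussian denoising appears in [13]. The closest annealing result we know is due to Mukhoty et al. [14], who apply Gaussian weights to individual residuals. They keep the iterate in a ball that shrinks with the bandwidth, an idea we also use, and obtain convergence for cooling ratios close enough to one when most labels are uncorrupted. Our contributions are a two-sided finite-sample rate that is uniform over noise laws and bandwidths, and the exact critical ratio.

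Section 2 introduces the algorithm and the dimension function. Section 3 determines the convergence rate, and Section 4 treats annealing. Examples follow in Section 5 and the conclusion in Section 6.

## 2. Fixed-Point MEE Algorithm and Correlation Dimension

Consider the model
$$d(i)=W_*^TX(i)+v(i),\qquad i=1,\dots,N.$$
The noise samples $v(i)$ are i.i.d. with an arbitrary law and are independent of the i.i.d. inputs $X(i)\in\mathbb R^m$. The algorithm is equivariant under invertible affine changes of the input, so we take the inputs to have mean zero and covariance $I$. We assume that
$$E\exp\big((a^TX(i))^2/L^2\big)\le2\quad\text{for all unit vectors }a.\tag{1}$$
Norms are Euclidean or spectral.

Let $e(i)=d(i)-W^TX(i)$. Write $e_{ij}=e(i)-e(j)$, and define $X_{ij}$ and $v_{ij}$ likewise. For a bandwidth $\sigma$, put $h=\sqrt2\sigma$, and let $\psi_p(t)=t^pe^{-t^2/2}$ for $p=0,1,2$. With unmarked sums running over ordered pairs $i\ne j$, define
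$$R(W)=\sum\psi_0(e_{ij}/h)X_{ij}X_{ij}^T,\qquad Q(W)=\sum\psi_2(e_{ij}/h)X_{ij}X_{ij}^T,$$
$$g(W)=h\sum\psi_1(e_{ij}/h)X_{ij}.$$
The Jacobian of $g$ is $Q-R$. The algorithm of [2,4] is $W_{k+1}=f_\sigma(W_k)$, where
$$f_\sigma(W)=R(W)^{-1}\sum\psi_0(e_{ij}/h)\,[d(i)-d(j)]X_{ij}=W+R(W)^{-1}g(W).\tag{2}$$

The correlation integral of the noise and its *dimension at scale* $\sigma$ are
$$C(\sigma)=E\psi_0(v_{12}/h),\qquad D(\sigma)=\frac{d\log C(\sigma)}{d\log\sigma}=\frac{E\psi_2(v_{12}/h)}{C(\sigma)}.\tag{3}$$
The observable counterparts of $N^2C(\sigma)$ and $D(\sigma)$ are
$$S_\sigma(W)=\sum\psi_0(e_{ij}/h),\qquad \hat D_\sigma(W)=\frac{\sum\psi_2(e_{ij}/h)}{S_\sigma(W)}.$$
The correlation dimension is $D_2=\lim_{t\to0}\log P(|v_{12}|\le t)/\log t$.

**Lemma 1.** *For every noise law:*

1. $0\le D(\sigma)<1$, *and hence* $C(\sigma)\le C(\lambda\sigma)\le\lambda C(\sigma)$ *for* $\lambda\ge1$.
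2. *If* $D(\sigma)$ *has a limit as* $\sigma\to0$, *this limit is* $D_2$. *If the noise has a square-integrable density, then* $D(\sigma)\to1$.
3. $\sup_\sigma D(\sigma)<1$ *if and only if there is* $\lambda>1$ *with* $C(\lambda\sigma)\le\frac\lambda2C(\sigma)$ *for all* $\sigma$.

**Proof.** Let $\chi$ be the characteristic function of the noise. Then
$$C(\sigma)=\frac h{\sqrt{2\pi}}\int|\chi(\omega)|^2e^{-h^2\omega^2/2}d\omega,\qquad 1-D(\sigma)=\langle h^2\omega^2\rangle>0,\tag{4}$$
where $\langle\cdot\rangle$ is the average with respect to the normalized integrand. This proves part 1. If $\chi\in L^2$, dominated convergence gives $D(\sigma)\to1$.

If $D(\sigma)$ converges, then $\log C(\sigma)/\log\sigma$ has the same limit. The limit equals $D_2$ because, for every $0<\varepsilon<1$,
$$e^{-1/2}P(|v_{12}|\le h)\le C(\sigma)\le P(|v_{12}|\le h^{1-\varepsilon})+\exp(-h^{-2\varepsilon}/2).$$

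If $D\le\rho<1$, then $C(\lambda\sigma)\le\lambda^\rho C(\sigma)$, which gives one direction of part 3. For the other, (4) and Jensen's inequality yield
$$\frac12\ge\frac{C(\lambda\sigma)}{\lambda C(\sigma)}=\big\langle e^{-(\lambda^2-1)h^2\omega^2/2}\big\rangle\ge e^{-(\lambda^2-1)(1-D(\sigma))/2}.\qquad\square$$

## 3. Convergence Rate of the Fixed-Point MEE

At small bandwidths, most pairs have negligible weight and the remaining pairs may be clustered very unevenly. We control them with two lemmas. In this section, the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $L$, and $c_0$ is a sufficiently large constant of this kind.

Let $w(t)=(1+|t|)^{-2}$. We have $|\psi_p|\lesssim w$ and $|\psi_p'(t)|\lesssim(1+|t|)^{-3}$. Also, for $h'\le h$,
$$w(s+t)\le(1+|t|)^2w(s),\qquad|\psi_p(t/h)-\psi_p(t/h')|\lesssim w(t/h)-w(t/h').\tag{5}$$
Put
$$\Gamma(h)=Ew(v_{12}/h),\qquad M=N\sqrt{\Gamma(h)}.$$
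Since $w(t)\lesssim\sum_{k\ge0}4^{-k}\psi_0(2^{-k}t)$, Lemma 1 gives $\Gamma(h)\asymp C(\sigma)$.

Partition the real line into *cells* of length $h$. For every $t$,
$$\sum_{\text{cells }J}\ \sup_{s\in J}w((t-s)/h)\lesssim1.\tag{6}$$
Finally, fix a $1/4$-net $\mathcal N$ of the unit sphere with at most $9^m$ points. The norm of a vector or symmetric matrix is at most twice the largest absolute value of its linear or quadratic form on $\mathcal N$. The convex hull of $2\mathcal N$ contains the unit ball.

**Lemma 2.** *Let* $0<\varepsilon\le1$, $M\ge c_0m/\varepsilon^2$ *and* $|H(t)|\le w(t/h)$. *With probability* $1-O(1/(\varepsilon^2M))$, *the following holds. If* $H$ *is even, then*
$$\sum H(v_{ij})=N^2EH(v_{12})+O(\varepsilon M^2),$$
$$\sum H(v_{ij})X_{ij}X_{ij}^T=2N^2EH(v_{12})\,I+O(\varepsilon M^2).$$
*If* $H$ *is odd, then* $\sum H(v_{ij})X_{ij}=O(\varepsilon M^2)$.

**Proof.** Two noise samples in one cell satisfy $w(v_{ij}/h)\ge1/4$. Thus each cell has probability at most $2\sqrt\Gamma$, and (6) gives $\sup_tEw((t-v(1))/h)\lesssim\sqrt\Gamma$. It follows that
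$$E[w(v_{12}/h)w(v_{13}/h)]\lesssim\Gamma^{3/2}.$$
Disjoint pairs are independent, so
$$\operatorname{Var}\sum H(v_{ij})\lesssim N^2\Gamma+N^3\Gamma^{3/2}\lesssim M^3.$$
Replacing $N(N-1)$ by $N^2$ in the mean costs at most $N\Gamma\le M$. Chebyshev's inequality proves the first assertion.

Let $n_i=\sum_{j\ne i}w(v_{ij}/h)$. The same variance bound shows that $\sum_in_i\le2M^2$ with probability $1-O(1/M)$. A cell containing $n$ samples contributes at least $n(n-1)/4$ to this sum. Using (6), on this event we have
$$\sum_in_i\le2M^2,\qquad\text{each cell contains }O(M)\text{ samples},\qquad\max_in_i\lesssim M.\tag{7}$$

Condition on noise values satisfying (7). Fix $a\in\mathcal N$ and put $x_i=a^TX(i)$. For even $H$, write $\sum H(v_{ij})(x_i-x_j)^2=x^TAx$. This form has mean $2\sum H(v_{ij})$, and
$$\|A\|\le4\max_in_i\lesssim M,\qquad\|A\|_F^2\lesssim\sum_in_i^2\lesssim M^3.$$
The Hanson–Wright inequality [15] bounds the probability of a deviation greater than $t$ by $2\exp(-b\min\{t^2/\|A\|_F^2,\,t/\|A\|\})$, where $b>0$ depends on $L$. For $t=\varepsilon M^2$, this is at most $2e^{-b'\varepsilon^2M}$.

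For odd $H$, the sum $\sum H(v_{ij})(x_i-x_j)$ is linear in $x$, with coefficients bounded by $2n_i$. It therefore satisfies the same tail bound. A union bound over $\mathcal N$ completes the proof. $\square$

**Lemma 3.** *Let* $0<r\le1$ *and* $M\ge c_0m/r$. *With probability* $1-O(1/(rM))$,
$$\sum\big|\psi_p(v_{ij}/h'-z^TX_{ij})-\psi_p(v_{ij}/h')\big|\,\big(1+(a^TX_{ij})^2\big)\lesssim rM^2\tag{8}$$
*simultaneously for* $p\in\{0,2\}$, $0<h'\le h$, $\|z\|\le r$ *and* $\|a\|=1$.

**Proof.** Condition again on noise values satisfying (7), and define
$$\varphi_i(s)=\min\{n_i(s^3+s^4),\,Ms^2\}.$$
We first show that, with the stated probability,
$$\Big\|\sum_{j:\,v(j)\in J}X(j)X(j)^T\Big\|\lesssim M\quad\text{for each cell }J\text{ with at least two samples},\tag{9}$$
$$\sum_in_i\|X(i)\|^4\,\mathbf 1\{\|X(i)\|^2>M\}\le M^2,\tag{10}$$
$$\sup_{\|z\|\le r}\sum_i\varphi_i(|z^TX(i)|)\lesssim r^3M^2.\tag{11}$$

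There are at most $4M^2$ cells in (9). For each of them and each $a\in\mathcal N$, assumption (1) gives
$$P\Big(\sum_{j:\,v(j)\in J}(a^TX(j))^2>L^2t\Big)\le2^{O(M)}e^{-t}.$$
Taking $t$ to be a large multiple of $M$ and applying a union bound proves (9).

For $t\ge M$, the net gives
$$P(\|X(i)\|^2>t)\le2\cdot9^me^{-t/(4L^2)}\le2e^{-t/(8L^2)}.$$
Hence $E[\|X(i)\|^4\mathbf 1\{\|X(i)\|^2>M\}]\lesssim1/M$, and Markov's inequality proves (10).

For (11), observe that $\varphi_i(s)/s$ is nondecreasing. Therefore $\Phi_i(t)=\int_0^{2|t|}\varphi_i(s)s^{-1}ds$ is convex, and $\varphi_i(|t|)\le\Phi_i(t)\le\varphi_i(2|t|)$. By convexity, the supremum in (11) is at most
$$\max_{a\in\mathcal N}\sum_iY_i,\qquad Y_i=\varphi_i(4r|x_i|),\quad x_i=a^TX(i).$$
Take $\lambda=1/(32L^2r^2M)$. Then $\lambda Y_i\le x_i^2/(2L^2)$, while $Y_i\lesssim n_ir^3(|x_i|^3+x_i^4)$. By (1),
$$Ee^{\lambda Y_i}\le1+\lambda E[Y_ie^{\lambda Y_i}]\le\exp(O(\lambda n_ir^3)).$$
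Thus $\sum_iY_i\lesssim r^3M^2$, except with probability at most $e^{-\lambda r^3M^2}=e^{-rM/(32L^2)}$. A union bound over $\mathcal N$ proves (11).

The rest of the proof is deterministic. Put $y_i=z^TX(i)$ and $s_i=\max\{|y_i|,\,r|a^TX(i)|\}$. Denote the absolute difference in (8) by $\Delta_{ij}$. By symmetry, it suffices to sum over $j\in\mathcal J_i=\{j\ne i:s_j\le s_i\}$. We claim that
$$\sum_{j\in\mathcal J_i}\Delta_{ij}\lesssim\min\{n_i(s_i+s_i^2),\ M+s_i^2\}.\tag{12}$$

For the first bound, note that $|y_i-y_j|\le2s_i$. Apply the first inequality in (5), together with the mean value theorem if $s_i\le1$ and with $|\psi_p|\lesssim w$ otherwise. This gives $\Delta_{ij}\lesssim(s_i+s_i^2)w(v_{ij}/h)$.

For the second bound, put $t=v(i)-h'y_i$. By (5),
$$\Delta_{ij}\lesssim w(v_{ij}/h)+(1+y_j^2)\,w((t-v(j))/h).$$
Within one cell, the sum of $1+y_j^2$ over $j\in\mathcal J_i$ is $O(M)$ by (7) and (9), unless the cell has only one sample. In that case it is at most $1+s_i^2$. Summing over cells with (6) proves (12).

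The contribution of index $i$ to (8) is bounded by a constant times $1+s_i^2/r^2$ times the right side of (12). There are three cases.

- If $s_i\le r$, the contribution is $O(rn_i)$.
- If $r<s_i\le\sqrt M$, it is $O(r^{-2}\varphi_i(s_i))$.
- If $s_i>\sqrt M$, then $\|X(i)\|^2>M$ and it is $O(r^2n_i\|X(i)\|^4)$.

The three totals are $O(rM^2)$ by (7), by (11) applied to $z$ and $ra$, and by (10), respectively. $\square$

**Theorem 1.** *There is a constant* $c$, *depending only on* $L$, *with the following property. Let* $0<r\le1/c$ *and* $T\ge cm/r^4$. *With probability at least* $1-c/(r^6T)$, *for every* $\sigma$ *with* $N\sqrt{C(\sigma)}\ge T$ *and every* $W$ *in the ball* $B_\sigma=\{\|W-W_*\|\le r\sigma\}$, *the matrix* $R(W)$ *is invertible and*
$$\|f_\sigma(W)-W_*-D(\sigma)(W-W_*)\|\le cr^2\sigma,\tag{13}$$
$$\Big|\frac{S_\sigma(W)}{N^2C(\sigma)}-1\Big|\le cr,\qquad|\hat D_\sigma(W)-D(\sigma)|\le cr.\tag{14}$$
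*If also* $D(\sigma)+cr<1$, *then* $f_\sigma$ *maps* $B_\sigma$ *into itself, has a unique fixed point* $\hat W$ *there, and satisfies*
$$\|f_\sigma(W)-\hat W-D(\sigma)(W-\hat W)\|\le cr\|W-\hat W\|\quad\text{on }B_\sigma.\tag{15}$$

**Proof.** It suffices to treat a compact interval of admissible bandwidths, with constants independent of that interval. Put $\varepsilon=r^2$. Since $\Gamma$ is continuous and nondecreasing, the conditions
$$(1+\varepsilon)^{-l-1}\le\Gamma(h)\le(1+\varepsilon)^{-l},\qquad l=0,1,\dots,$$
divide the interval into blocks $[h_-,h_+]$.

On a nonempty block, let $M=N\sqrt{\Gamma(h_+)}\gtrsim T$ and $H_0(t)=w(t/h_+)-w(t/h_-)$. Then $H_0\ge0$ and $N^2EH_0(v_{12})\le\varepsilon M^2$. At $h_+$, apply Lemma 3, and apply Lemma 2 to $H_0$ and to constant multiples of the three functions $\psi_p(\cdot/h_+)$. The failure probability is $O(1/(r^4M))$. Since $M\asymp N(1+\varepsilon)^{-l/2}$, these probabilities sum over the blocks to $O(1/(r^6T))$.

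Suppose that none of these events fails. For every unit vector $a$,
$$\sum H_0(v_{ij})\big(1+(a^TX_{ij})^2\big)\lesssim\varepsilon M^2.$$
By the second inequality in (5), the conclusions of Lemma 2 therefore hold for $\psi_p(\cdot/h)$ at every $h$ in the block. Now use (8) with $z=(W-W_*)/h$, and put $\Lambda=2N^2C(\sigma)\asymp M^2$. The scalar sums give (14). The other sums give, uniformly on $B_\sigma$,
$$R(W)=\Lambda(I+O(r)),\qquad Q(W)=\Lambda(D(\sigma)I+O(r)),\qquad g(W_*)=O(r^2\sigma\Lambda).$$

For large $c$, the matrix $R(W)$ is invertible. Integrating the Jacobian $Q-R$ between $W',W\in B_\sigma$ and substituting into (2), we obtain
$$f_\sigma(W)-W'=D(\sigma)(W-W')+O\big(r\|W-W'\|+\|g(W')\|/\Lambda\big).\tag{16}$$
The choice $W'=W_*$ proves (13). If $D(\sigma)+cr<1$, then (13) shows that $B_\sigma$ is invariant, and Brouwer's theorem supplies a fixed point $\hat W$. Since $g(\hat W)=0$, the choice $W'=\hat W$ proves (15), which implies uniqueness. $\square$

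By (15), every iteration multiplies the distance to $\hat W$ by a factor between $D(\sigma)-cr$ and $D(\sigma)+cr$. To this accuracy, the factor is the same in all directions and for all input laws.

**Remark 1.** The order $m$ of the threshold is necessary. Take Gaussian inputs and $N>m$. Let the noise be zero with probability $m/(2N)$ and standard Gaussian otherwise. Then $N\sqrt{C(\sigma)}\ge m/2$ for all $\sigma$, and $D(\sigma)\to0$ as $\sigma\to0$.

With probability at least $1/2$, at most $m$ samples are noiseless. Using only their inputs, choose a unit vector $a$ orthogonal to their input differences. Almost surely, the smallest nonzero $|v_{ij}|$ belongs either to a single unordered pair or to the pairs joining one sample to the noiseless ones. As $\sigma\to0$, the corresponding terms of $a^Tg(W)$ have a common nonzero sign and dominate all other terms, uniformly on $B_\sigma$. Hence $B_\sigma$ eventually contains no fixed point.

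## 4. Critical Cooling Ratio for Kernel Annealing

We now perform one iteration at each bandwidth:
$$W_{k+1}=f_{\sigma_k}(W_k),\qquad\sigma_k=\gamma^k\sigma_0,\qquad0<\gamma<1.\tag{17}$$
The same $N$ samples are used throughout.

**Theorem 2.** *Suppose that* $D(\sigma)\le\rho<\gamma$ *for all* $\sigma\le\sigma_0$. *Let* $r=(\gamma-\rho)/(2c)$, $T\ge cm/r^4$ *and* $\|W_0-W_*\|\le r\sigma_0$. *With probability at least* $1-c/(r^6T)$,
$$\|W_k-W_*\|\le r\sigma_k\quad\text{for all }k\text{ with }N\sqrt{C(\sigma_k)}\ge T.$$

**Proof.** Since $C$ is nondecreasing, the admissible indices form an initial segment. If the bound holds at such an index $k$, then (13) gives $\|W_{k+1}-W_*\|\le(\rho+cr)r\sigma_k\le r\sigma_{k+1}$. $\square$

If $D\le\rho$ at all scales, any $W_0$ is covered by a large enough $\sigma_0$. The end of the admissible range can be detected from the data. Starting inside the range, stop at the first $k$ with $S_{\sigma_k}(W_k)<2T^2/\gamma$. By (14) and Lemma 1, every bandwidth visited is admissible, and $N^2C(\sigma_k)<4T^2/\gamma$ on stopping.

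Because $C(\sigma)\ge C(\sigma_0)(\sigma/\sigma_0)^\rho$, the range reaches bandwidths, and hence errors, of order $(m/N)^{2/\rho}$. Such rates are consistent with the classical theory of location estimation for known singular densities [16].

To show that faster cooling fails, we first solve the infinite-sample dynamics. Let $\bar f_\sigma$ be the map (2) with $R$ and $g$ replaced by their expectations. Put $\bar W_{k+1}=\bar f_{\sigma_k}(\bar W_k)$, with $\bar W_0=W_0$.

**Theorem 3.** *Let the inputs be Gaussian and the noise nonconstant. With* $u=W-W_*$ *and* $\tau^2=\sigma^2+\|u\|^2$,
$$\bar f_\sigma(W)-W_*=qu,\qquad q=\frac{\tau^2D(\tau)}{\sigma^2+\|u\|^2D(\tau)}.\tag{18}$$
*Moreover:*

1. *A bounded positive schedule* $(\sigma_k)$ *gives* $\bar W_k\to W_*$ *from every initial point if and only if* $\sum_k\sigma_k^2=\infty$.
2. *If* $\sigma_k=\gamma^k\sigma_0$ *with* $\gamma<\liminf_{\sigma\to0}D(\sigma)$, *then for every* $\sigma_0$ *and every* $W_0\ne W_*$, *the sequence* $\bar W_k$ *converges to a point different from* $W_*$.

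**Proof.** Let $K=\psi_0(e_{12}/h)$. Then
$$\bar f_\sigma(W)-W_*=\big(E[KX_{12}X_{12}^T]\big)^{-1}E[Kv_{12}X_{12}],$$
which vanishes if $u=0$. Otherwise, put $v=v_{12}$ and $y=u^TX_{12}$. The component of $X_{12}$ orthogonal to $u$ is centered and independent of $(v,y)$. Thus the right side equals $qu$, with $q=E[Kvy]/E[Ky^2]$. For $\lambda=\|u\|^2/\tau^2$,
$$\frac{(v-y)^2}{4\sigma^2}+\frac{y^2}{4\|u\|^2}=\frac{v^2}{4\tau^2}+\frac{(y-\lambda v)^2}{4\lambda\sigma^2}.$$
Under the law reweighted by $K$, the variable $v$ therefore has second moment $2\tau^2D(\tau)$. Given $v$, the variable $y$ is Gaussian with mean $\lambda v$ and variance $2\lambda\sigma^2$. This proves (18). In particular,
$$0<D(\tau)\le q<1,\qquad1-q=\frac{\sigma^2(1-D(\tau))}{\sigma^2+\|u\|^2D(\tau)}.\tag{19}$$
Hence $u_k=\bar W_k-W_*$ converges along a ray. When $u_0\ne0$, its limit is nonzero exactly when $\sum_k(1-q_k)<\infty$.

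For part 1, suppose that the limit is nonzero. Then $\tau_k$ stays in a compact subset of $(0,\infty)$, and (19) implies $\sum_k\sigma_k^2<\infty$.

Conversely, suppose that this sum is finite. The function $2\tau^2D(\tau)$ is nondecreasing, since it is the mean of $v^2$ under the weight $e^{-v^2/(4\tau^2)}$. While $\|u_k\|\ge1$, (18) gives
$$q_k\ge\frac{D(1)}{\sigma_k^2+D(1)}.$$
These lower bounds have a positive product. For large $\|u_0\|$, we thus have $\|u_k\|\ge1$ for all $k$.

For part 2, suppose that $u_k\to0$. Then $\tau_k\to0$, so eventually $q_k\ge D(\tau_k)\ge\rho'$ for some $\rho'>\gamma$. It follows that $\sigma_k/\|u_k\|$ decays geometrically. By (19), $1-q_k\le\sigma_k^2/(\rho'\|u_k\|^2)$ is then summable, a contradiction. $\square$

The sample algorithm freezes as well, at least until the bandwidth is so small that only about $\log^2N$ pairs are expected to interact.

**Theorem 4.** *Fix* $m$, *Gaussian inputs, a noise law,* $\sigma_0$ *and* $W_0\ne W_*$. *If* $\gamma<\liminf_{\sigma\to0}D(\sigma)$, *there is* $\ell>0$ *such that, with probability tending to one as* $N\to\infty$, *the iterates* (17) *satisfy*
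$$\|W_k-W_*\|\ge\ell\quad\text{for all }k\text{ with }\sigma_k\ge(\log N/N)^2.$$

**Proof.** Constants may now depend on all the fixed quantities. By Theorem 3, $3\ell:=\lim_k\|\bar W_k-W_*\|>0$. Let $\beta=\|W_0-W_*\|+2\ell$ and $\mathcal A=\{u:\ell\le\|u\|\le\beta\}$. Choose $0<t_1<t_2$ with $P(t_1\le v_{12}\le t_2)>0$, and put $\eta=\min\{1,t_1/(2\beta)\}$.

We first show that, with probability tending to one,
$$\lambda_{\min}[R(W_*+u)]\gtrsim N^2h\tag{20}$$
for all $u\in\mathcal A$ and all scheduled values $h=\sqrt2\sigma_k$ in $[(\log N/N)^2,\,t_1/2]$.

Fix $u$, $h$ and a unit vector $a$. For $i<j$, let
$$I_{ij}=\mathbf 1\{|e_{ij}|\le h,\ |a^TX_{ij}|\ge\eta\}.$$
Given $v_{12}\in[t_1,t_2]$, the Gaussian variable $y=u^TX_{12}$ lies within $h$ of $v_{12}$ with probability $\gtrsim h$, and then $y\ge t_1/2$. Write
$$a^TX_{12}=a_1y/\|u\|+a_2G,$$
where $a_1^2+a_2^2=1$ and $G$ is an independent centered Gaussian variable of variance 2. With probability bounded below, $|G|\ge1$ and the two terms do not have opposite signs. Hence $EI_{12}\gtrsim h$. The errors $e(i)$ are independent with uniformly bounded densities, so also $EI_{12}\lesssim h$ and $EI_{12}I_{13}\lesssim h^2$.

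We use Janson's lower-tail form of Suen's inequality [17]. Suppose that indicators $I_\alpha$ are indexed by the vertices of a graph, and that disjoint subfamilies not joined by an edge are independent. Put
$$\mu=\sum_\alpha EI_\alpha,\qquad\Delta=\sum_{\alpha\sim\alpha'}EI_\alpha I_{\alpha'},\qquad\delta=\max_\alpha\sum_{\alpha'\sim\alpha}EI_{\alpha'}.$$
Then, for an absolute constant $b>0$,
$$P\Big(\sum_\alpha I_\alpha\le\mu/2\Big)\le\exp\Big(-b\min\Big\{\frac{\mu^2}{\mu+\Delta},\frac\mu\delta\Big\}\Big).$$

Join two pairs when they share an index. Then $\mu\asymp N^2h$, $\Delta\lesssim N^3h^2$ and $\delta\lesssim Nh$, so the exponent has magnitude $\gtrsim\min\{N^2h,N\}\gtrsim\log^2N$. We may therefore take a union bound over the $O(\log N)$ bandwidths and over $N^{-4}$-nets for $u$ and $a$.

With probability tending to one, $\max_i\|X(i)\|\le N$. Passing to the nearest net points then changes $e_{ij}$ and $a^TX_{ij}$ by at most $2N^{-3}$. Thus, for every $u$ and $a$, there are $\gtrsim N^2h$ pairs with $|e_{ij}|\le2h$ and $|a^TX_{ij}|\ge\eta/2$. This proves (20).

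The step $s=f_\sigma(W)-W$ solves $Rs=g$. The Cauchy–Schwarz inequality gives
$$s^TRs\le\sum\psi_0(e_{ij}/h)e_{ij}^2\le N^2h^2.$$
Hence $\|s\|\lesssim\sqrt h$ wherever (20) holds. Choose a fixed $k_0$ such that $\sqrt2\sigma_{k_0}\le t_1/2$ and these step bounds sum to at most $\ell$ over $k\ge k_0$.

At a fixed bandwidth, $R/N^2$ and $g/N^2$ obey the law of large numbers for U-statistics. They are also Lipschitz in $W$, with constants bounded in probability. By induction, $W_{k_0}\to\bar W_{k_0}$ in probability. With probability tending to one, we therefore have $2\ell\le\|W_{k_0}-W_*\|\le\beta-\ell$, and the same convergence gives the claimed bound for $k<k_0$. The step bounds keep $W_k-W_*$ in $\mathcal A$ for all remaining indices in the statement. $\square$

**Corollary 1.** *Fix* $m$ *and Gaussian inputs, and suppose that* $D(\sigma)\to D_2$. *Run* (17) *from a fixed pair* $(W_0,\sigma_0)$ *to the last index with* $\sigma_k\ge(\log N/N)^2$. *Each of the following holds with probability tending to one.*

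1. *If* $\gamma>D_2$, *the final error is* $O((\log N/N)^2)$, *provided that* $\sigma_0$ *and* $\|W_0-W_*\|/\sigma_0$ *are below positive constants independent of* $N$.
2. *If* $\gamma<D_2$, *the final error is bounded away from zero, whatever the choice of* $\sigma_0$ *and* $W_0\ne W_*$.

**Proof.** By Lemma 1, $N\sqrt{C(\sigma_k)}\gtrsim\log N$ throughout the run. Part 1 follows from Theorem 2 with $D_2<\rho<\gamma$ and $T\asymp\log N$. Part 2 is Theorem 4. $\square$

**Remark 2.** Since the contraction factor is an observable scalar, it can be canceled by extrapolation, as in Aitken acceleration of the EM algorithm [18]. Consider
$$\tilde f_\sigma(W)=W+\frac{f_\sigma(W)-W}{1-\hat D_\sigma(W)}.$$
If $D\le\rho<1$, then (13) and (14) give $\|\tilde f_\sigma(W)-W_*\|\le2cr^2\sigma/(1-\rho-cr)$ on $B_\sigma$. With $r=\gamma(1-\rho)/(4c)$, the conclusion of Theorem 2 holds for $\tilde f_\sigma$ at every ratio $\gamma\in(0,1)$.

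## 5. Illustrative Examples

**Gaussian noise.** For noise variance $s^2$, we have $D(\sigma)=s^2/(s^2+\sigma^2)$. Completing the square in the noise variable shows that $\bar f_\sigma(W)-W_*=D(\sigma)(W-W_*)$ for every input law.

The example in [4] has $W_*=2$, $W_0=0.1$, $s=0.1$ and $N=100$, and stops when the relative change is below $10^{-6}$. Table 1 compares its iteration counts with those of the sequence $2-1.9D(\sigma)^k$. Despite the small sample, the prediction reproduces the observed slowdown without any fitted parameter. At $\sigma=2.68$, the factor certified in [4] is 0.9938, whereas $D(\sigma)\approx0.0014$.

**Table 1.** Predicted and reported iteration counts.

| $\sigma$ | 3.0 | 1.0 | 0.1 | 0.05 |
|---|---|---|---|---|
| $D(\sigma)$ | 0.0011 | 0.0099 | 0.5 | 0.8 |
| Predicted, $N=\infty$ | 4 | 4 | 20 | 56 |
| Reported in [4], $N=100$ | 3 | 4 | 16 | 43 |

**Impulsive noise.** Let the noise be the difference of two independent standard Gamma variables of shape $\theta/4$, where $0<\theta<1$. Then $|\chi(\omega)|^2=(1+\omega^2)^{-\theta/2}$. By (4), $1-D(\sigma)$ is the second moment of the density proportional to $e^{-t^2/2}(h^2+t^2)^{-\theta/2}$. These densities have a monotone likelihood ratio in $|t|$, so the moment decreases to $1-\theta$ as $h\downarrow0$.

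Thus $D(\sigma)$ never exceeds $\theta$ and tends to $\theta$. For Gaussian inputs, the critical cooling ratio is exactly $\theta$. Any ratio above it works from any initial point, with $\sigma_0$ large enough.

**Intersymbol interference.** Let $v=\sum_{k\ge0}\pm\lambda^k$, with independent fair signs and $0<\lambda<1/2$. This noise has a Cantor distribution, and $C(\sigma)\asymp\min\{1,\sigma\}^\theta$ with $\theta=\log2/\log(1/\lambda)$. Lemma 1 gives $\sup_\sigma D(\sigma)<1$, so Theorem 2 applies. By (3), the average of $D(\sigma)$ over logarithmic scales tends to $\theta$.

## 6. Conclusion

The local contraction factor of the fixed-point MEE algorithm is the correlation dimension of the noise at the scale of the bandwidth. This holds for every noise law, down to the optimal threshold $N\sqrt{C(\sigma)}\asymp m$. For Gaussian inputs, the limiting dimension is also the critical cooling ratio. In particular, every geometric schedule started from a fixed incorrect weight vector freezes when the noise has a square-integrable density.

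Two questions remain open. We have proved freezing only for Gaussian inputs. Also, when $D(\sigma)$ oscillates as $\sigma\to0$, our results do not decide the ratios between its lower and upper limits.
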